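\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\oP}{\operatorname{P}}
\newcommand{\vs}{\varsigma}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{Stochastic Gradient Descent with MCMC Estimators\\ Escapes Zero-Variance Saddle Points}
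\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In variational Monte Carlo and related problems, stochastic gradient descent (SGD) uses gradients estimated by Markov chain Monte Carlo (MCMC). The noise of this method, MCMC-SGD, vanishes with the variance of the integrand, and this happens at saddle points such as excited eigenstates. Li, Chen, Chen and Wen showed that $\tilde O(\epsilon^{-11/2})$ iterations give either an $(\epsilon,\epsilon^{1/4})$ approximate second order stationary point or a point of small variance, which may be a strict saddle. In this paper, we remove the second alternative. Under the same relative form of the correlated negative curvature condition, and from any initial point of nonzero variance, MCMC-SGD with a constant stepsize and no added noise finds an $(\epsilon,\sqrt\epsilon)$ approximate second order stationary point in $\tilde O(\epsilon^{-2})$ iterations and $\tilde O(\epsilon^{-7/2})$ Markov transitions. The dependence on the failure probability is polylogarithmic. A small initial variance costs an additive number of iterations proportional to its logarithm, and we show that such a term is necessary. The main tool is a small-ball estimate for the iterates that holds at every scale of the noise.
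\end{abstract}

\section{Introduction}

Let $\pi_\theta$ be a probability distribution on a Polish space $\Xcal$ and let $f_\theta$ be a real function on $\Xcal$, both depending on a parameter $\theta$. We study the problem
\begin{equation}\label{eq:loss}
\min_{\theta\in\Rbb^d}\ \Lcal(\theta)=\E_{x\sim\pi_\theta}[f_\theta(x)].
\end{equation}
It covers variational Monte Carlo (VMC), entropy-regularized reinforcement learning and variational inference. When $\pi_\theta$ is known only up to normalization, the gradient is estimated along a Markov chain, and the resulting method is called MCMC-SGD. Its gradient estimator is biased. It also scales with the standard deviation $\sigma(\theta)$ of $f_\theta$ under $\pi_\theta$, and it is identically zero where $\sigma(\theta)=0$. In VMC this is the vanishing-variance principle \cite{webber}, which holds at excited states as well as at the ground state.

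First order guarantees for VMC with exact sampling are given in \cite{abrahamsen} and, for heavy tails, in \cite{grohs}. The work closest to ours is that of Li, Chen, Chen and Wen \cite{li}, who treat MCMC sampling and second order stationarity. Their Theorem 3 uses $O(\delta^{-4}\epsilon^{-11/2}\log^2\frac1{\epsilon\delta})$ iterations with $O(\epsilon^{-1})$ samples each. With probability $1-\delta$, it yields an $(\epsilon,\epsilon^{1/4})$ approximate second order stationary point \emph{or} a point with $\sigma^2(\theta)<\epsilon^{1/2}$. Whatever threshold is put on the variance, a statement of this form allows the algorithm to end at a zero-variance strict saddle. The role of such non-minimal eigenvalues is raised as an open direction in \cite{li}.

The general finite-time theory of saddle escape does not settle this question, because it relies on a fixed amount of noise. This noise is either injected \cite{ge,jin,roy} or assumed \cite{daneshmand,vlaski,fang,mu}. For biased gradients with a positive lower bound on the noise, Mu and Klabjan \cite{mu} obtain $\tilde O(\epsilon^{-13/2})$ iterations. The sharpest rate in this group, $\tilde O(\epsilon^{-7/2})$, is due to Fang, Lin and Zhang \cite{fang}. It requires unbiased, Lipschitz sample gradients and noise that is uniformly dispersive in every direction. MCMC-SGD need not have any of these properties. For noise that may vanish, Qiu, Ma, Milzarek and Zhang \cite{qiu} prove almost sure avoidance of saddles from a random initial point, for differentiable sample maps and without a rate. Avoidance alone is compatible with exponential running time \cite{du}. Moreover, vanishing noise can make a strict saddle attracting \cite{ziyin,chen}.

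We prove that the small-variance alternative is unnecessary. Our contributions are the following.

\begin{enumerate}
\item \textbf{Relative error of MCMC estimators.} We bound the size, the bias and the directional variance of the gradient error by multiples of $\sigma(\theta)$ or $\sigma^2(\theta)$. The bounds do not involve the dimension and do not require reversibility (Theorem \ref{thm:error} and Lemma \ref{lem:cnc}).
\item \textbf{Escape at every noise scale.} Near negative curvature, the iterates travel with high probability either a fixed distance or a very large multiple of the current noise level, however small that level is (Lemma \ref{lem:escape}). This is the main new ingredient.
\item \textbf{Second order convergence without a variance alternative.} From any $\theta_0$ with $\sigma(\theta_0)>0$, MCMC-SGD finds an $(\epsilon,\sqrt\epsilon)$ approximate second order stationary point (Theorem \ref{thm:main} and Corollary \ref{cor:rates}). Compared with \cite{li}, the number of iterations drops from $\tilde O(\epsilon^{-11/2})$ to $\tilde O(\epsilon^{-2})$, the number of transitions drops from $\tilde O(\epsilon^{-13/2})$ to $\tilde O(\epsilon^{-7/2})$, and $\delta^{-4}$ becomes a power of $\log(1/\delta)$. The additional term proportional to $\log(1/\sigma(\theta_0))$ cannot be removed (Proposition \ref{prop:lower}).
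\end{enumerate}

The exponent $7/2$ and the stopping rule that we use come from \cite{fang}. What we add is that this rate survives when the noise has no lower bound. We do not claim that it is optimal among all algorithms, since variance reduction with Hessian-vector products can be faster \cite{arjevani}.

Section \ref{sec:model} presents the model, an example and the algorithm. Section \ref{sec:conv} contains the error analysis and the first order estimates. Section \ref{sec:saddle} proves the escape estimate and the main theorem.

\section{SGD with MCMC estimators}\label{sec:model}

We adopt the model of \cite{li}. All objects are taken to be jointly measurable in $(\theta,x)$.

\begin{assumption}\label{asm:model}
We have $\pi_\theta(x)\propto e^{\phi_\theta(x)}$ with respect to a fixed reference measure. The functions $f_\theta(x)$ and $\phi_\theta(x)$ are continuously differentiable in $\theta$, the objective may be differentiated under the integral sign, and $\E_{\pi_\theta}[\nabla_\theta f_\theta]=0$.
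\end{assumption}

Define the centered integrand, the score and the variance by
\[
\bar f_\theta=f_\theta-\Lcal(\theta),\qquad
\psi_\theta=\nabla_\theta\phi_\theta-\E_{\pi_\theta}[\nabla_\theta\phi_\theta],\qquad
\sigma^2(\theta)=\E_{\pi_\theta}[\bar f_\theta^{\,2}].
\]
The gradient of $\Lcal$ is
\begin{equation}\label{eq:grad}
g(\theta)=\E_{\pi_\theta}[\bar f_\theta\nabla_\theta\phi_\theta]=\E_{\pi_\theta}[\bar f_\theta\psi_\theta].
\end{equation}
We write $H(\theta)$ for the Hessian of $\Lcal$ and $\lmin(\theta)$ for its smallest eigenvalue. The symbol $\norm{\cdot}$ denotes the Euclidean or operator norm, and $\norm{X}_p=(\E\norm{X}^p)^{1/p}$ for a random vector $X$.

\subsection{An application: excited states in variational Monte Carlo}\label{subsec:example}

Given a Hamiltonian $\Hcal$ and a real ansatz $\Psi_\theta$, VMC takes $\pi_\theta\propto\Psi_\theta^2$ and $f_\theta=\Hcal\Psi_\theta/\Psi_\theta$. Then $\Lcal$ is the Rayleigh quotient, and $\sigma(\theta)=0$ whenever $\Psi_\theta$ is an eigenfunction.

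As an example, take a spin $x\in\{-1,1\}$ and an angle $y\in\Rbb/2\pi\mathbb Z$. With $U(y)=\sin^2y-\cos y$, let
\[
\Hcal\Psi(x,y)=\Psi(-x,y)-\partial_y^2\Psi(x,y)+U(y)\Psi(x,y),\qquad
\Psi_\theta(x,y)=e^{\frac12x\sin\theta^{(1)}+\cos(y-\theta^{(2)})}.
\]
A direct computation gives $f_\theta=e^{-x\sin\theta^{(1)}}+U(y)-U(y-\theta^{(2)})$ and
\begin{equation}\label{eq:example}
\Lcal(\theta)=\operatorname{sech}(\sin\theta^{(1)})+c_1(1-\cos\theta^{(2)})+\tfrac{c_2}2(1-\cos2\theta^{(2)}),
\end{equation}
where $c_j>0$ is the mean of $\cos jy$ under the density proportional to $e^{2\cos y}$. The origin is a strict saddle. It represents an excited state of energy $1$, so its variance is zero. Exact gradient descent with a small stepsize converges to it from $(0,t)$ for all small $t\ne0$. The conclusion of \cite[Theorem 3]{li} allows MCMC-SGD to do the same. We verify in Section \ref{subsec:sharp} that our theorem applies to these initial points and excludes this outcome.

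\subsection{Gradient approximation using MCMC}

At a parameter $\theta$, we run a Markov chain $x_1,x_2,\dots$ with kernel $\oP_\theta$ and invariant law $\pi_\theta$, and discard the first $n_0$ states. For a function $h$, let $[h]_n=\frac1n\sum_{i=n_0+1}^{n_0+n}h(x_i)$. The gradient estimator is
\begin{equation}\label{eq:est}
\hat g(\theta)=\big[(f_\theta-[f_\theta]_n)\nabla_\theta\phi_\theta\big]_n
=[\bar f_\theta\psi_\theta]_n-[\bar f_\theta]_n[\psi_\theta]_n .
\end{equation}
This is the estimator of \cite{li}, up to a factor $2$ that can be absorbed in the stepsize.

Algorithm \ref{alg} is SGD with this estimator and a constant stepsize. After $W$ iterations, the trajectory is divided into epochs by the ball-controlled rule of \cite{fang}. The epochs only determine when to stop and what to return. They have no effect on the iterates.

\begin{algorithm}[ht]
\caption{MCMC-SGD}\label{alg}
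\begin{algorithmic}[1]
\REQUIRE Initial point $\theta_0$, stepsize $\alpha$, sample size $n$, burn-in $n_0$, waiting time $W$, epoch length $T$, radius $r$.
\STATE Set $t=W$.
\FOR{$k=0,1,2,\dots$}
\STATE Run a chain with kernel $\oP_{\theta_k}$ and set $\theta_{k+1}=\theta_k-\alpha\hat g(\theta_k)$.
\IF{$k\ge W$ and $\norm{\theta_{k+1}-\theta_t}>r$}
\STATE Start a new epoch by setting $t=k+1$.
\ELSIF{$k+1=t+T$}
\STATE Return $\bar\theta=\frac1T\sum_{j=t}^{t+T-1}\theta_j$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis of MCMC-SGD}\label{sec:conv}

In this section we show that one Lipschitz function controls both the gradient and the sampling error. We then prove that leaving a ball decreases the objective, while staying in a ball produces a small gradient.

\subsection{Assumptions}

\begin{assumption}\label{asm:reg}
There are constants $B,L_2,\rho>0$ and $\kappa\ge1$ such that:
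\begin{enumerate}
\item[(1)] $\bar\sigma:=\sup_\theta\sigma(\theta)$ and $\Delta:=\sup\Lcal-\inf\Lcal$ are finite;
\item[(2)] $\norm{\nabla_\theta\phi_\theta(x)}\le B$ and $\E_{\pi_\theta}\norm{\nabla_\theta f_\theta}^2\le L_2^2$ for all $\theta$ and $x$;
\item[(3)] $\E_{\pi_\theta}\exp\big(|\bar f_\theta|/(\kappa\sigma(\theta))\big)\le2$ whenever $\sigma(\theta)>0$;
\item[(4)] the Hessian $H$ exists and is $\rho$-Lipschitz.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{asm:gap}
There are $\gamma\in(0,1]$ and $\chi<\infty$ with the following properties. For every $\theta$, the operator $\oP_\theta$ has norm at most $1-\gamma$ on the mean-zero functions in $L^2(\pi_\theta)$. Given the past, the chain run at $\theta$ starts from a law $\nu\ll\pi_\theta$ with $\norm{d\nu/d\pi_\theta-1}_{L^2(\pi_\theta)}\le\chi$.
\end{assumption}

These conditions follow from Assumptions 2, 3(1), 4, 5(1) and 5(3) of \cite{li}, where $\chi$ is also treated as a constant. Centering $f_\theta$ in item (3) changes their $\kappa$ by an absolute factor. We do not need their bound on $\nabla_\theta^2\phi_\theta$ or their uniform bound on the stochastic gradient. Set
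\[
\vs(\theta)=B\sigma(\theta),\qquad G=B\bar\sigma,\qquad L=\max\big\{\sqrt{2\rho G},\,B(L_2+G)\big\}.
\]
We call $\vs(\theta)$ the \emph{noise scale} at $\theta$.

\begin{lemma}\label{lem:lip}
Under Assumptions \ref{asm:model} and \ref{asm:reg}, we have $\norm{g(\theta)}\le\vs(\theta)\le G$ and $\norm{H(\theta)}\le L$ for all $\theta$, and $\vs$ is $L$-Lipschitz.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:grad} and the Cauchy--Schwarz inequality. For a unit vector $v$ and $t>0$, we have $\norm{g(\theta+tv)-g(\theta-tv)-2tH(\theta)v}\le\rho t^2$. Hence $\norm{H(\theta)}\le\inf_{t>0}(G/t+\rho t/2)=\sqrt{2\rho G}$.

Now let $t=\norm{\theta'-\theta}$. For every $\theta''$ on the segment between $\theta$ and $\theta'$, we have $\pi_{\theta'}\le e^{2Bt}\pi_{\theta''}$. Integrating $\nabla_\theta f$ along the segment and using Minkowski's inequality gives
\[
\sigma(\theta')\le\|\bar f_\theta\|_{L^2(\pi_{\theta'})}+\norm{f_{\theta'}-f_\theta}_{L^2(\pi_{\theta'})}\le e^{Bt}(\sigma(\theta)+L_2t).
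\]
Thus $\sigma(\theta')-\sigma(\theta)\le(G+L_2)t+O(t^2)$ uniformly as $t\to0$. Subdividing segments shows that $\sigma$ is $(G+L_2)$-Lipschitz.
\end{proof}

\subsection{Analysis of the MCMC error}

We use the following inequality of Rio \cite[Theorem 2.1]{rio}. If $p\ge2$ and $\xi_1,\dots,\xi_m\in L^p$ are real martingale differences, then
\begin{equation}\label{eq:rio}
\Big\|\sum_{j=1}^m\xi_j\Big\|_p^2\le(p-1)\sum_{j=1}^m\norm{\xi_j}_p^2 .
\end{equation}
It holds for vectors with the same constant. Indeed, if $Z$ is an independent standard Gaussian vector, then $\norm{\ip ZX}_p$ is a fixed multiple of $\norm X_p$, and the real case applies to $\ip Z{\xi_j}$.

For an integer $\ell\ge2$, put
\begin{equation}\label{eq:s}
s=\frac{90\kappa\ell^2}{\sqrt{n\gamma}},\qquad b=s+3^{-\ell/2}.
\end{equation}
We state the error bound first. The Markov chain estimate behind it is Lemma \ref{lem:chain} below.

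\begin{theorem}\label{thm:error}
Let Assumptions \ref{asm:model}--\ref{asm:gap} hold and let $n_0\ge(\ell+\log(1+\chi))/\gamma$. For each $\theta$ there is a random vector $w_\theta$, whose law depends measurably on $\theta$, such that
\[
\norm{w_\theta}\le1,\qquad\norm{\E w_\theta}\le b,
\]
and the laws of $\hat g(\theta)$ and $g(\theta)+s\vs(\theta)w_\theta$ are within total variation distance $2e^{-\ell}$.
\end{theorem}

\begin{proof}
We omit $\theta$. The adjoint of $\oP$ also contracts mean-zero functions by $1-\gamma$. So the law of $x_{n_0+1}$ is within total variation distance $\chi(1-\gamma)^{n_0}\le e^{-\ell}$ of $\pi$. At this cost we may suppose that the retained chain is stationary. If $\sigma=0$, then $\hat g=g=0$ and we take $w=0$. Otherwise, write
\[
\hat g-g=Z_1-Z_2,\qquad Z_1=[\bar f\psi-g]_n,\qquad Z_2=[\bar f]_n[\psi]_n .
\]
Assumption \ref{asm:reg} gives $\norm\psi\le2B$ and $\|\bar f\|_p\le p\kappa\sigma$ for integers $p\ge1$. Therefore $\|\bar f\psi-g\|_\ell\le3\ell\kappa\vs$. By Lemma \ref{lem:chain}(1),
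\[
\norm{Z_1}_\ell\le\frac{18\ell^2\kappa\vs}{\sqrt{n\gamma}},\qquad
\norm{Z_2}_\ell\le2B\|[\bar f]_n\|_\ell\le\frac{12\ell^2\kappa\vs}{\sqrt{n\gamma}},
\]
and
\[
\norm{Z_2}_2\le\|[\bar f]_n\|_4\norm{[\psi]_n}_4\le\frac{4608\kappa\vs}{n\gamma}\le s^2\vs .
\]
Thus $Y=(\hat g-g)/(s\vs)$ satisfies $\E\norm Y^\ell\le3^{-\ell}$. Set $w=Y\mathbf 1\{\norm Y\le1\}$. Then $\Pbb(w\ne Y)\le3^{-\ell}$ and $\norm{w-Y}_2^2\le3^{-\ell}$. It follows that
\begin{equation}\label{eq:wapprox}
\norm{w-Z_1/(s\vs)}_2\le b .
\end{equation}
Since $\E Z_1=0$, all claims follow.
\end{proof}

Part (1) of the next lemma is a version, for general state spaces and with a weaker dependence on $p$, of an inequality of Naor, Rao and Regev \cite{naor}. Part (2) is a stationary counterpart of \cite[Lemma 6]{li} that holds for every $n$. Both proofs use standard arguments.

\begin{lemma}\label{lem:chain}
Consider a stationary Markov chain with invariant law $\pi$, whose operator $\oP$ has norm at most $1-\gamma$ on the mean-zero functions in $L^2(\pi)$. Let $h$ be vector valued with $\E_\pi h=0$. Then
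\begin{enumerate}
\item[(1)] $\norm{[h]_n}_p\le6p(n\gamma)^{-1/2}\norm h_p$ for $p\ge2$ and $h\in L^p(\pi)$;
\item[(2)] $\norm{[h]_n}_2^2\ge\frac\gamma{2n}\norm h_2^2$ for $h\in L^2(\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Gaussian projection above, we may take $h$ real.

(1) Let $m=\lceil p/\gamma\rceil$ and let $\Pi$ be the operator of integration against $\pi$. The operator $\oP^m-\Pi$ has norm at most $e^{-p}$ on $L^2$ and at most $2$ on $L^\infty$. By the Riesz--Thorin theorem, its norm on $L^p$ is at most $2e^{-2}<1/2$. Hence $u=\sum_{j\ge0}\oP^{mj}h$ has mean zero and satisfies $h=u-\oP^mu$, $\norm u_p\le2\norm h_p$ and $\norm{\oP^mu}_p\le\norm h_p$. Let $Y_1,\dots,Y_k$ be the samples whose indices lie in one residue class modulo $m$. Then
\[
\sum_{i=1}^kh(Y_i)=u(Y_1)+\sum_{i=2}^k\big(u(Y_i)-\oP^mu(Y_{i-1})\big)-\oP^mu(Y_k).
\]
All terms but the last are martingale differences, so \eqref{eq:rio} bounds the $L^p$ norm by $(3\sqrt{pk}+1)\norm h_p\le4\sqrt{pk}\norm h_p$. Summing over the classes gives $n\norm{[h]_n}_p\le4\sqrt{pmn}\norm h_p$. Finally, $m\le2p/\gamma$.

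(2) For $z=e^{\mathrm i\omega}$, let $u=(I-z\oP)^{-1}h$ in the complex mean-zero space. Then $\norm h_2\le(2-\gamma)\norm u_2$. The spectral density of the sequence $h(x_j)$ satisfies
\[
F(\omega)=\sum_{j\in\mathbb Z}z^j\langle\oP^{|j|}h,h\rangle
=\operatorname{Re}\ip{(I+z\oP)u}{(I-z\oP)u}
=\norm u_2^2-\norm{\oP u}_2^2\ge\frac\gamma{2-\gamma}\norm h_2^2 .
\]
Hence $n^2\norm{[h]_n}_2^2=\frac1{2\pi}\int_0^{2\pi}|\sum_{j=1}^ne^{\mathrm ij\omega}|^2F(\omega)\,d\omega\ge\frac{n\gamma}2\norm h_2^2$.
\end{proof}

Theorem \ref{thm:error} lets us replace MCMC-SGD by the \emph{reduced chain}
\begin{equation}\label{eq:reduced}
\theta_{k+1}=\theta_k-\alpha\big(g(\theta_k)+s\vs(\theta_k)w_k\big),
\end{equation}
where, given the past, $w_k$ has the law of $w_{\theta_k}$. The laws of the first $K$ steps of the two processes differ by at most $2Ke^{-\ell}$ in total variation. From now on $\alpha=1/(4L)$. If $s\le1$, Lemma \ref{lem:lip} shows that the reduced chain always satisfies
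\begin{equation}\label{eq:step}
\norm{\theta_{k+1}-\theta_k}\le2\alpha\vs(\theta_k),\qquad\vs(\theta_{k+1})\ge\tfrac12\vs(\theta_k).
\end{equation}

\subsection{First order convergence}

Given $0<\epsilon\le L^2/\rho$, define
\begin{equation}\label{eq:Tr}
T=\Big\lceil\frac1{\alpha\sqrt{\rho\epsilon}}\Big\rceil,\qquad\tau=\alpha T,\qquad r=\frac1{100\rho\tau},\qquad\Dcal=\frac{r^2}{5\tau}.
\end{equation}
Then $T\ge4$, $1\le\tau\sqrt{\rho\epsilon}\le5/4$ and $r/\tau\le\epsilon/100$. The following dichotomy, and the use of a local quadratic model to prove it, come from \cite{fang}. Our proof allows bias and treats both signs of the curvature together.

\begin{theorem}\label{thm:first}
Let Assumptions \ref{asm:model}--\ref{asm:gap} hold, and suppose that
\begin{equation}\label{eq:firstcond}
\ell\ge1+\log T,\qquad b\le\frac1T,\qquad s\le\frac{\sqrt T\,r}{100\,\ell G\tau}.
\end{equation}
With probability at least $1-K(T+1)e^{-\ell}$, the reduced chain has the following properties for all $t<K$.
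\begin{enumerate}
\item[(1)] If $m\le T$ is the first index with $\norm{\theta_{t+m}-\theta_t}>r$, then $\Lcal(\theta_{t+m})\le\Lcal(\theta_t)-\Dcal$.
\item[(2)] If $\norm{\theta_{t+j}-\theta_t}\le r$ for all $0\le j\le T$, then $\bar\theta=\frac1T\sum_{j<T}\theta_{t+j}$ satisfies $\|g(\bar\theta)\|\le\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $t$, and put $D_j=\theta_{t+j}-\theta_t$, $g_0=g(\theta_t)$ and $H_0=H(\theta_t)$. Split the noise $\zeta_j=s\vs(\theta_{t+j})w_{t+j}$ into its conditional mean $b_j$ and a martingale difference $\xi_j$. By \eqref{eq:firstcond},
\begin{equation}\label{eq:noisebounds}
\norm{\xi_j}\le2sG,\qquad\norm{b_j}\le\frac r{100\tau},\qquad\alpha\norm{\zeta_j}\le\frac r{100}.
\end{equation}
We can write $D_{j+1}=(I-\alpha H_0)D_j-\alpha(g_0+\xi_j+e_j)$. Whenever $\norm{D_j}\le r$, the error satisfies $\norm{e_j}\le\rho r^2/2+\norm{b_j}\le0.015\,r/\tau$.

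\paragraph{Leaving the ball.} Fix $1\le m\le T$. For $x>0$ and $0\le j<m$, let
\[
S(x)=\sum_{i<m}x^i,\qquad\omega_j(x)=\frac{x^{m-1-j}}{S(x)},\qquad
\mu(x)=\frac1{\alpha S(x)}-\frac{1-x}{2\alpha}=\frac{1+x^m}{2\alpha S(x)}.
\]
The weights $\omega_j$ sum to one, are monotone in $j$, and are at most $2\alpha\mu$. Therefore
\begin{equation}\label{eq:weights}
\mu\ge\frac1{2\tau},\qquad
\frac{\omega_j^2}\mu\le2\alpha\omega_j\le2\alpha\Big(\frac1{j+1}+\frac1{m-j}\Big).
\end{equation}
Let $M=\mu(I-\alpha H_0)$ and $\Omega_j=\omega_j(I-\alpha H_0)$, and define
\[
Y=\sum_{j<m}M^{-1/2}\Omega_j\xi_j,\qquad Y'=\sum_{j<m}M^{-1/2}\Omega_je_j .
\]
Solving the recursion gives $g_0=-\alpha^{-1}S(I-\alpha H_0)^{-1}D_m-\sum_{j<m}\Omega_j(\xi_j+e_j)$. Hence
\begin{equation}\label{eq:model}
\begin{aligned}
\ip{g_0}{D_m}+\tfrac12\ip{D_m}{H_0D_m}
&=-\|M^{1/2}D_m\|^2-\langle M^{1/2}D_m,Y+Y'\rangle\\
&\le-\frac{\norm{D_m}^2}{4\tau}+\norm Y^2+\norm{Y'}^2 .
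\end{aligned}
\end{equation}
The matrices in $Y$ are known at time $t$. So \eqref{eq:rio} and \eqref{eq:weights} give $\norm Y_\ell^2\le16\alpha\ell^2s^2G^2$. By Markov's inequality and \eqref{eq:firstcond}, we have $\norm Y^2\le0.012\,r^2/\tau$ outside an event of probability $e^{-\ell}$.

Suppose that this bound holds and that $m$ is the exit index. The Cauchy--Schwarz inequality in each eigendirection of $H_0$, with \eqref{eq:weights}, gives $\norm{Y'}^2\le2\alpha\sum_{j<m}\norm{e_j}^2\le0.001\,r^2/\tau$. If $m\ge2$, then $\norm{D_1}\le r$, so $\alpha\norm{g_0}\le1.01r$. The last step then has length at most $1.01r+\alpha Lr+0.01r$, and $\norm{D_m}\le3r$. The Taylor remainder of $\Lcal$ is thus at most $\rho\norm{D_m}^3/6\le0.005\norm{D_m}^2/\tau$. Together with \eqref{eq:model} and $\norm{D_m}>r$, this proves (1). If $m=1$, smoothness and \eqref{eq:noisebounds} give directly
\[
\Lcal(\theta_{t+1})-\Lcal(\theta_t)\le-\big(1-\tfrac1{100}-\tfrac18\big)\norm{D_1}^2/\alpha\le-\Dcal .
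\]

\paragraph{Staying in the ball.} By \eqref{eq:rio}, outside an event of probability $e^{-\ell}$ we have $\|\frac1T\sum_{j<T}\xi_j\|\le2e\sqrt\ell\,sG/\sqrt T\le0.06\,r/\tau$. Summing the recursion gives
\[
g_0+H_0(\bar\theta-\theta_t)=-\frac{D_T}\tau-\frac1T\sum_{j<T}(\xi_j+e_j).
\]
In case (2), the left side is within $\rho r^2/2$ of $g(\bar\theta)$. So $\|g(\bar\theta)\|\le2r/\tau\le\epsilon$. A union bound over $t$ and $m$ finishes the proof.
\end{proof}

\section{Escaping from saddle points}\label{sec:saddle}

It remains to show that the iterates do not stay in a ball with negative curvature. We use the correlated negative curvature (CNC) condition of Daneshmand et al.\ \cite{daneshmand}, in the relative form introduced in \cite{li}. Let $Q_\theta$ be the orthogonal projector onto the eigenspace of $H(\theta)$ for $\lmin(\theta)$.

\begin{assumption}\label{asm:cnc}
There is $\eta\in(0,B^2]$ such that
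\[
\E_{\pi_\theta}\big[\bar f_\theta^{\,2}\norm{Q_\theta\psi_\theta}^2\big]\ge\eta\,\sigma^2(\theta)\qquad\text{whenever }\lmin(\theta)<0 .
\]
\end{assumption}

Assumption 5(2) of \cite{li} imposes this for a lowest eigenvector at every $\theta$. It is printed there with $f_\theta$ in place of $\bar f_\theta$, but the centered form is the one used in the proof of their Lemma 7. The centered form is also the one that, like the algorithm, is unchanged when a constant is added to $f_\theta$. The restriction $\eta\le B^2$ is harmless, since $\eta$ can be decreased. The assumption gives no lower bound on $\sigma(\theta)$.

\subsection{The correlated negative curvature condition at small variance}

Put
\[
\Gamma=\frac{\kappa B}{\gamma\sqrt\eta}\ge1,\qquad a=\frac1{360\,\Gamma\ell^2}.
\]
Assumption \ref{asm:cnc} concerns a second moment. When $\sigma$ is small, this moment may come from the mean of the estimator even though the gradient is small. We separate this case.

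\begin{definition}[Aligned point]
A point $\theta$ is aligned if $\norm{Q_\theta g(\theta)}\ge a\,\vs(\theta)$.
\end{definition}

\begin{lemma}\label{lem:cnc}
Let Assumptions \ref{asm:model}--\ref{asm:cnc} hold and let $b\le a$. If $\lmin(\theta)<0$ and $\theta$ is not aligned, then $\norm{Q_\theta(w_\theta-\E w_\theta)}_2\ge a$.
\end{lemma}

\begin{proof}
We use the notation of the proof of Theorem \ref{thm:error}. Since $\theta$ is not aligned, $\sigma>0$ and $\norm{Qg}^2\le a^2B^2\sigma^2\le\eta\sigma^2/2$. Thus $\|Q(\bar f\psi-g)\|_2^2\ge\eta\sigma^2/2$. Lemma \ref{lem:chain}(2) gives $\norm{QZ_1}_2^2\ge\gamma\eta\sigma^2/(4n)=(2as\vs)^2$. Centering does not increase the $L^2$ norm in \eqref{eq:wapprox}, so $\norm{Q(w-\E w)}_2\ge2a-b\ge a$.
\end{proof}

\subsection{Second order stationarity}

\begin{definition}[Approximate second order stationary point]
We call $\theta$ an $(\epsilon_g,\epsilon_h)$ approximate second order stationary point if $\norm{g(\theta)}\le\epsilon_g$ and $\lmin(\theta)\ge-\epsilon_h$.
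\end{definition}

For the rest of the section, Assumptions \ref{asm:model}--\ref{asm:cnc} hold, $\sigma(\theta_0)>0$, $0<\epsilon\le L^2/\rho$ and $\delta\in(0,1)$. Let $\ell_0=\log(\bar\sigma/\sigma(\theta_0))$. Table \ref{tab} defines the parameters, each in terms of earlier ones. We have not optimized the numerical constants.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|c|c|l|}
\hline
Parameter & Value & Role\\ \hline
$\alpha$ & $1/(4L)$ & stepsize\\
$T,\tau,r,\Dcal$ & see \eqref{eq:Tr} & epochs\\
$K$ & $T(\lceil\Delta/\Dcal\rceil+\lceil\ell_0\rceil+1)$ & bound on the iterations\\
$\ell$ & $64+\lceil4\log(K\Gamma/\delta)\rceil$ & confidence level\\
$a$ & $1/(360\Gamma\ell^2)$ & relative excitation\\
$N$ & $\lceil1200\ell^2/a^2\rceil$ & number of scales\\
$\Lambda,\ R$ & $8N\ell,\ \ e^{N\ell}$ & growth near a saddle\\
$\lambda_*$ & $100\Lambda/(a\tau)$ & curvature threshold\\
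$W$ & $\lceil32\ell_0/(\alpha\lambda_*)\rceil$ & waiting time\\
$s_*$ & $\min\{1/(\Lambda T),\ \sqrt T\,r/(100\ell G\tau)\}$ & relative accuracy\\
$n$ & $\lceil8100\kappa^2\ell^4/(\gamma s_*^2)\rceil$ & sample size\\
$n_0$ & $\lceil(\ell+\log(1+\chi))/\gamma\rceil$ & burn-in\\ \hline
\end{tabular}
\caption{Choice of parameters.}\label{tab}
\end{table}

We record the consequences that will be used. Since $e^{\ell/4}\ge e^{16}K\Gamma/\delta$ and $e^{\ell/4}\ge360\ell^2$,
\begin{equation}\label{eq:ell}
e^{\ell/2}\ge10^6K/(a\delta).
\end{equation}
From $L^2\ge2\rho G$ we get $r/\tau\ge0.32\,G/T^2$, so $s_*\ge1/(\Lambda T^2)\ge2/R$. As $s_*/2\le s\le s_*$, we have
\begin{equation}\label{eq:srange}
1/R\le s\le s_* .
\end{equation}
The proofs use $n$ only through \eqref{eq:srange}. Finally, \eqref{eq:ell} and \eqref{eq:srange} give $b\le a/T$. Hence \eqref{eq:step}, Theorem \ref{thm:first} and Lemma \ref{lem:cnc} all apply.

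The next lemma is the core of the paper. Put $T_*=2\Lambda/(\alpha\lambda_*)=aT/50$.

\begin{lemma}\label{lem:escape}
Start the reduced chain at any point $\vartheta$ with $\lmin(\vartheta)\le-\lambda_*$ and $\vs(\vartheta)>0$. With probability at least $1-e^{-\ell}$, its distance from $\vartheta$ exceeds
\[
\min\{2r,\ R\,\alpha\,\vs(\vartheta)\}
\]
within $T_*$ steps.
\end{lemma}

A second moment calculation would give escape with only a small probability. We cannot simply repeat such a trial, because a failed trial may leave the noise exponentially small. Also, a martingale whose variance depends on its state can concentrate near a point more than a Gaussian does \cite{armstrong,leeperes}. We therefore count trials by scale rather than by time. We discount the noise scale by the rate of instability. On a trajectory that does not escape, the discounted scale passes through $N$ successive levels. At each level there is a chance of a displacement that all later noise is too weak to undo.

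We first fix notation and prove two auxiliary lemmas. Let $H_0=H(\vartheta)$ and $\lambda=-\lmin(\vartheta)\in[\lambda_*,L]$, and define
\[
q=1+\alpha\lambda,\quad A=\frac{I-\alpha H_0}q,\quad J=\Big\lceil\frac\Lambda{\alpha\lambda}\Big\rceil,\quad
\beta=2\alpha\rho r+\frac s4,\quad\varpi=\alpha sJ^2 .
\]
Then $q\le5/4$ and $\norm A\le1$. Using $J\le2\Lambda/(\alpha\lambda)$, $s\le1/(\Lambda T)$, $\beta\le1/(25T)$ and $\log q\ge0.89\alpha\lambda$, we obtain
\begin{equation}\label{eq:J}
J\le T_*=\frac{aT}{50},\qquad\beta J\le\frac a{1000},\qquad\varpi\le\frac a{25\lambda},\qquad q^{\lfloor J/2\rfloor}\ge R^3 .
\end{equation}
In particular $(1+\beta)^J\le2$.

Let $\Bcal$ be the closed ball of radius $2r$ around $\vartheta$. For $y\in\Bcal$ we have $|\lmin(y)+\lambda|\le2\rho r$. So $\lmin(y)<0$ and $\norm{(H_0+\lambda I)Q_y}\le4\rho r$. Since $A-I=-\alpha(H_0+\lambda I)/q$, telescoping gives
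\begin{equation}\label{eq:rotate}
\|(A^i-I)Q_y\|\le2\beta J\qquad(y\in\Bcal,\ 0\le i\le J).
\end{equation}
No gap between the eigenvalues of the Hessian is needed here.

We extend the gradient step from $\Bcal$ to $\Rbb^d$. With $y^\circ$ the point of $\Bcal$ nearest to $y$, set
\[
\Phi(y)=(I-\alpha H_0)y-\alpha\big(g(y^\circ)-H_0y^\circ\big).
\]
Then $\Phi(y)=y-\alpha g(y)$ on $\Bcal$, and for all $y,y'\in\Rbb^d$,
\begin{equation}\label{eq:Phi}
\norm{\Phi(y)-\Phi(y')-qA(y-y')}\le2\alpha\rho r\norm{y-y'}.
\end{equation}
Call a sequence $y_0=\vartheta,y_1,\dots,y_J$ a \emph{path} if
\begin{equation}\label{eq:path}
y_{j+1}=\Phi(y_j)-\alpha s\vs(y_j)w_j,\qquad\norm{w_j}\le1 .
\end{equation}
Along a path, define the discounted noise scale and the noiseless forecast of the endpoint by
\[
u_k=q^{-k}\vs(y_k),\qquad m_k=q^{-J}\big(\Phi^{J-k}(y_k)-\vartheta\big).
\]
Both depend only on $k$ and $y_k$, and $m_J=q^{-J}(y_J-\vartheta)$. As in \eqref{eq:step},
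\begin{equation}\label{eq:nodrop}
u_{k+1}\ge u_k/3\qquad\text{if }y_k\in\Bcal .
\end{equation}

The first auxiliary lemma is deterministic. It limits the effect of the future noise, and it shows that an aligned point forces a large displacement.

\begin{lemma}\label{lem:path}
Consider a path and an index $k\le J/2$ with $y_k\in\Bcal$. Then
\begin{enumerate}
\item[(1)] $\norm{m_J-m_k}\le2\varpi u_k$;
\item[(2)] if $y_k$ is aligned, then $q^{-J}\norm{y_J-y_k}\ge18\varpi u_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z_j=\Phi^{j-k}(y_k)$ and $v_j=q^{-j}(z_{j+1}-z_j)$ for $j\ge k$. Then $v_k=-\alpha q^{-k}g(y_k)$ has norm at most $\alpha u_k$. By \eqref{eq:Phi}, $\norm{v_{j+1}-Av_j}\le\beta\norm{v_j}$. Hence, for $k\le j<J$,
\begin{equation}\label{eq:velocity}
\norm{v_j}\le2\alpha u_k,\qquad\|v_j-A^{j-k}v_k\|\le2\beta J\alpha u_k .
\end{equation}
Since $\vs$ is $L$-Lipschitz and $\alpha L=1/4$, this gives $\vs(z_j)\le(1+J/2)q^ju_k\le Jq^ju_k$.

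(1) Put $X_j=q^{-j}(y_j-z_j)$ and $c_j=\alpha sq^{-j-1}\vs(z_j)$, so that $c_j\le\alpha sJu_k$. By \eqref{eq:Phi} and $|\vs(y_j)-\vs(z_j)|\le L\norm{y_j-z_j}$,
\begin{equation}\label{eq:X}
X_{j+1}=AX_j-c_jw_j+e_j,\qquad\norm{e_j}\le\beta\norm{X_j},\qquad X_k=0 .
\end{equation}
Therefore $\norm{X_j}\le2\sum_{i=k}^{J-1}c_i\le2\varpi u_k$ for all $k\le j\le J$. Since $X_J=m_J-m_k$, this proves (1).

(2) We may assume $u_k>0$. Let $e$ be the unit vector in the direction of $Q_{y_k}v_k$. Alignment gives $\ip e{v_k}\ge a\alpha u_k$. By \eqref{eq:rotate} and \eqref{eq:velocity}, $\ip e{v_j}\ge(a-4\beta J)\alpha u_k\ge0.99\,a\alpha u_k$ for $k\le j<J$. Summing and using \eqref{eq:J},
\[
q^{-J}\norm{z_J-y_k}\ge0.99\,a\alpha u_k\sum_{j=k}^{J-1}q^{j-J}
=0.99\,\frac{au_k}\lambda(1-q^{k-J})\ge20\varpi u_k .
\]
Subtracting $\norm{X_J}\le2\varpi u_k$ proves (2).
\end{proof}

Let $\Bcal'$ be the set of points of $\Bcal$ that are not aligned, and fix a unit vector $e_*$ with $Ae_*=e_*$. For the analysis only, define an \emph{auxiliary chain} by \eqref{eq:path} with the following noise. If $y_j\in\Bcal'$, then $w_j$ has the law of $w_{y_j}$. Otherwise $w_j=\pm e_*$ with equal probabilities. On $\Bcal'$, the auxiliary and reduced chains have the same transition kernel.

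\begin{lemma}\label{lem:trial}
Condition the auxiliary chain on its history up to a time $k\le J/2$ with $y_k\in\Bcal'$. Then
\[
\Pbb\big(\norm{m_J}\ge\tfrac13a\alpha su_k\big)\ge\ell/N .
\]
\end{lemma}

\begin{proof}
We use \eqref{eq:X}. Under the conditioning, $m_k$ and the coefficients $c_j$ are deterministic. Let $V^2=\sum_{j=k}^{J-1}c_j^2$, so that $V\ge c_k\ge0.8\,\alpha su_k>0$. Write $\E_j$ for the expectation given the history up to time $j$, and set
\[
\bar w_j=w_j-\E_jw_j,\qquad Y_j=-\sum_{i=k}^{j-1}c_iA^{j-1-i}\bar w_i .
\]
By \eqref{eq:rio}, $\norm{Y_j}_p\le2\sqrt p\,V$ for $p\ge2$. The bias contributes at most $\sum_ic_i/T\le\sqrt J\,V/T\le aV/50$. Thus \eqref{eq:X} gives
\[
\norm{X_j-Y_j}_p\le\frac{aV}{50}+\frac a{1000}\max_{k\le i\le J}\norm{X_i}_p .
\]
The $X_i$ are bounded, so we can take the maximum over $j$ and rearrange. This yields
\begin{equation}\label{eq:Xmom}
\max_j\norm{X_j}_p\le3\sqrt p\,V,\qquad\norm{X_J-Y_J}_2\le aV/40 .
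\end{equation}

Next we bound $Y_J$ from below. If $y_j\in\Bcal'$ and $i\le J$, then \eqref{eq:rotate} and the symmetry of $A$ give
\[
\|A^i\bar w_j\|\ge\|Q_{y_j}A^i\bar w_j\|\ge\|Q_{y_j}\bar w_j\|-2\beta J\norm{\bar w_j}.
\]
By Lemma \ref{lem:cnc}, $\E_j\|A^i\bar w_j\|^2\ge(0.99a)^2$. If $y_j\notin\Bcal'$, this expectation equals $1$. The summands of $Y_J$ are orthogonal, so $\norm{Y_J}_2\ge0.99\,aV$.

Put $\mu=\norm{m_k+Y_J}_2$. Since $\E Y_J=0$, we have $\mu\ge\max\{\norm{m_k},0.99\,aV\}$. From $m_J=m_k+X_J$ and \eqref{eq:Xmom},
\[
\norm{m_J}_2\ge0.9\mu,\qquad\norm{m_J}_\ell\le\mu+3\sqrt\ell\,V\le3.2\sqrt\ell\,\mu/a .
\]
Let $P=\Pbb(\norm{m_J}\ge\frac12\norm{m_J}_2)$. As in the Paley--Zygmund inequality, H\"older's inequality gives $\frac34\norm{m_J}_2^2\le\norm{m_J}_\ell^2P^{1-2/\ell}$. Hence $P\ge x^{1+2/(\ell-2)}$ with $x=3a^2/(64\ell)$. By \eqref{eq:ell}, $x\ge e^{-2(\ell-2)}$, and so
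\[
P\ge e^{-4}x\ge\frac{a^2}{1200\,\ell}\ge\frac\ell N .
\]
Finally, $\frac12\norm{m_J}_2\ge0.45\cdot0.99\cdot0.8\,a\alpha su_k\ge\frac13a\alpha su_k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:escape}]
Let $\vs_0=\vs(\vartheta)$. For $0\le i\le N$, define the levels and their passage times by
\[
U_i=e^{-i\ell}\vs_0,\qquad k_i=\min\{k\le J:u_k\le U_i\},
\]
with $\min\emptyset=\infty$. Thus $k_0=0$ and $U_N=\vs_0/R$. Let $\Acal_i$ be the event that
\[
k_i\le J/2,\qquad y_j\in\Bcal'\ \text{ for all }j\le k_i,\qquad\norm{m_{k_l}}\le3\varpi U_l\ \text{ for all }l\le i .
\]
These events are decreasing, and $\Acal_i$ is determined by the trajectory up to time $k_i$. That part of the trajectory lies in $\Bcal'$. Hence $\Acal_i$ has the same probability for the reduced chain and for the auxiliary chain.

\paragraph{Failure to escape implies $\Acal_N$.} Let $(y_j)$ be the reduced chain, and suppose that $\norm{y_j-\vartheta}\le\min\{2r,R\alpha\vs_0\}$ for all $j\le J$. Then $(y_j)$ is a path in $\Bcal$, and $\vs(y_j)\le(1+R/4)\vs_0\le R\vs_0$. By \eqref{eq:J}, $u_{\lfloor J/2\rfloor}\le R^{-2}\vs_0$, so $k_N\le J/2$. Moreover, since $s\ge1/R$, for every $k\le J$ we have
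\begin{equation}\label{eq:stuck}
q^{-J}\norm{y_J-y_k}\le2R^{-5}\alpha\vs_0\le\varpi U_N .
\end{equation}
For $k\le k_N$, \eqref{eq:nodrop} gives $u_k\ge U_N/3$. By Lemma \ref{lem:path}(2) and \eqref{eq:stuck}, none of these $y_k$ is aligned. Taking $k=0$ in \eqref{eq:stuck} gives $\norm{m_J}\le\varpi U_N$. Lemma \ref{lem:path}(1) then gives $\norm{m_{k_l}}\le\varpi U_N+2\varpi U_l\le3\varpi U_l$ for all $l\le N$. So $\Acal_N$ occurs.

\paragraph{The event $\Acal_N$ is unlikely.} Now let $(y_j)$ be the auxiliary chain, and let $i<N$. On $\Acal_i$, \eqref{eq:nodrop} gives $u_{k_i}\ge U_i/3$. On $\Acal_{i+1}$, Lemma \ref{lem:path}(1) at time $k_{i+1}$ gives
\[
\norm{m_J}\le5\varpi U_{i+1}\le15J^2e^{-\ell}\alpha su_{k_i}<\tfrac13a\alpha su_{k_i},
\]
where the last step uses $J\le K$ and \eqref{eq:ell}. Applying Lemma \ref{lem:trial} at the stopping time $k_i$, we get $\Pbb(\Acal_{i+1})\le(1-\ell/N)\Pbb(\Acal_i)$. Therefore $\Pbb(\Acal_N)\le e^{-\ell}$. Since $J\le T_*$, the lemma follows.
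\end{proof}

When the noise scale is very small, Lemma \ref{lem:escape} does not by itself force an exit from the ball. We close this gap by going back to the last time at which the noise scale was not small.

\begin{lemma}\label{lem:nostop}
Start the reduced chain at $\theta_0$. With probability at least $1-Ke^{-\ell}$, the following holds for all $W\le t<K$: if $\norm{\theta_{t+j}-\theta_t}\le r$ for all $0\le j\le T$, then $\lmin(\theta_t)>-2\lambda_*$.
\end{lemma}

\begin{proof}
Write $\vs_j=\vs(\theta_j)$. It is positive by \eqref{eq:step}. By the Markov property, with probability at least $1-Ke^{-\ell}$ the conclusion of Lemma \ref{lem:escape} holds from every time $j<K$ with $\lmin(\theta_j)\le-\lambda_*$. We work on this event and suppose that some $t$ violates the claim.

Let $\vs_*=r/(2\alpha K)$. Let $k\in\{0,\dots,t\}$ be the smallest index such that $\vs_j<\vs_*$ for all $k\le j<t$. By \eqref{eq:step} and the hypothesis on $t$, we have $\norm{\theta_j-\theta_t}\le r$ for all $k\le j\le t+T$. These iterates are therefore within $2r$ of each other, and they satisfy $\lmin(\theta_j)\le-2\lambda_*+\rho r\le-\lambda_*$. So for each $j\in[k,t]$ there is an $i\le T_*$ with
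\begin{equation}\label{eq:growth}
R\alpha\vs_j<\norm{\theta_{j+i}-\theta_j}\le2r .
\end{equation}

If $k\ge1$, then $\vs_{k-1}\ge\vs_*$, and $\vs_k\ge\vs_*/2$ by \eqref{eq:step}. This gives $R\alpha\vs_k\ge Rr/(4K)\ge2r$, which contradicts \eqref{eq:growth}.

Suppose that $k=0$. By \eqref{eq:step} and \eqref{eq:growth}, every $j\le t$ is followed by an index $j'\in(j,j+T_*]$ with $\vs_{j'}>R\vs_j/(2T_*)\ge\sqrt R\,\vs_j$. We start from $j=0$ and repeat this until the index exceeds $t$. It takes more than $t/T_*$ rounds. Hence
\[
G>R^{t/(2T_*)}\vs_0=e^{\alpha\lambda_*t/32}\vs_0\ge e^{\ell_0}\vs_0=G,
\]
where we used $t\ge W$. This is again a contradiction.
\end{proof}

We can now prove the main theorem. In its statement, $O(\cdot)$ hides only absolute constants.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{asm:model}--\ref{asm:cnc} hold, and let $\sigma(\theta_0)>0$, $0<\epsilon\le L^2/\rho$ and $\delta\in(0,1)$. Run Algorithm \ref{alg} with the parameters in Table \ref{tab}. With probability at least $1-\delta$, it stops within
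\[
K=O\left(\frac{L\Delta}{\epsilon^2}+\frac L{\sqrt{\rho\epsilon}}\Big(1+\log\frac{\bar\sigma}{\sigma(\theta_0)}\Big)\right)
\]
iterations and returns a point with
\[
\|g(\bar\theta)\|\le\epsilon,\qquad\lmin(\bar\theta)\ge-3\lambda_*,\qquad\text{where }\ \lambda_*=O\big(\Gamma^3\ell^9\sqrt{\rho\epsilon}\big).
\]
Here $\ell=O(1+\log(K\Gamma/\delta))$. The number of Markov transitions per iteration is at most
\[
n+n_0=O\left(\frac{\kappa^2\ell^6G^2\sqrt\rho}{\gamma L\,\epsilon^{3/2}}+\frac{\kappa^2\Gamma^4\ell^{18}L^2}{\gamma\rho\,\epsilon}+\frac{\log(1+\chi)}\gamma\right).
\]
\end{theorem}

\begin{proof}
Consider the reduced chain on the events of Theorem \ref{thm:first} and Lemma \ref{lem:nostop}. Each epoch that ends by leaving its ball decreases $\Lcal$ by at least $\Dcal$. So there are at most $\Delta/\Dcal$ such epochs, and each has length at most $T$. Since $W\le T\lceil\ell_0\rceil$, the algorithm stops by iteration $K$.

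Let $t$ be the start of the last epoch. Theorem \ref{thm:first}(2) gives $\|g(\bar\theta)\|\le\epsilon$. Lemma \ref{lem:nostop} and $\|\bar\theta-\theta_t\|\le r$ give $\lmin(\bar\theta)\ge-2\lambda_*-\rho r\ge-3\lambda_*$.

This conclusion depends only on the first $K$ steps. Passing from the reduced chain to MCMC-SGD therefore costs at most $2Ke^{-\ell}$ in probability. The total failure probability is at most $K(T+4)e^{-\ell}\le\delta$, by \eqref{eq:ell}. The orders of the parameters follow from Table \ref{tab}, since $\Lambda=O(\Gamma^2\ell^7)$.
\end{proof}

In the next statement, $\tilde O(\cdot)$ hides the constants of the assumptions, $\ell_0$, and powers of $\log(1/(\epsilon_g\epsilon_h\delta))$. The dimension enters only through those constants. Part (2) shows that averaging is not needed to remove the variance alternative.

\begin{corollary}\label{cor:rates}
Let Assumptions \ref{asm:model}--\ref{asm:cnc} hold, let $\sigma(\theta_0)>0$, and let $\epsilon_g,\epsilon_h,\delta\in(0,1)$.
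\begin{enumerate}
\item[(1)] With probability at least $1-\delta$, MCMC-SGD returns an $(\epsilon_g,\epsilon_h)$ approximate second order stationary point after $\tilde O(\epsilon_g^{-2}+\epsilon_h^{-4})$ iterations and $\tilde O(\epsilon_g^{-7/2}+\epsilon_h^{-7})$ transitions.
\item[(2)] With the same number of iterations and $\tilde O(\epsilon_g^{-4}+\epsilon_h^{-8})$ transitions, the output can be taken to be one of the iterates.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) Since $\ell$ grows logarithmically in $1/(\epsilon\delta)$, we can choose $\epsilon\le\min\{\epsilon_g,L^2/\rho\}$ with $3\lambda_*\le\epsilon_h$ and $1/\epsilon=\tilde O(\epsilon_g^{-1}+\epsilon_h^{-2})$. Now apply Theorem \ref{thm:main}.

(2) In the definition of $n$, replace $s_*$ by $\min\{s_*,\epsilon/(8G)\}$. Then $n=\tilde O(\epsilon^{-2})$, and \eqref{eq:srange} still holds because $\epsilon/(8G)\ge4/T^2$. When an epoch stays in its ball for $T$ steps, return any of its first $T$ iterates with $\norm{\hat g}\le\epsilon/2$. If there is none, start a new epoch. For the reduced chain, the gradient error is at most $\epsilon/8$. So in the latter case each step of the epoch decreased $\Lcal$ by at least $(1-\frac14-\frac18)\alpha\norm{\hat g}^2\ge\alpha\epsilon^2/8$, and the epoch decreased it by at least $\tau\epsilon^2/8\ge\Dcal$. The count of epochs is thus unchanged. The returned iterate has $\norm g\le\epsilon$, and Lemma \ref{lem:nostop} bounds its curvature as before.
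\end{proof}

For the accuracy $(\epsilon,\epsilon^{1/4})$ of \cite{li}, we have $3\lambda_*\le\epsilon^{1/4}$ once $\epsilon$ is small. Up to logarithms, the leading term in the number of transitions is then $\kappa^2G^2\Delta\sqrt\rho\,\gamma^{-1}\epsilon^{-7/2}$. It is linear in $1/\gamma$ and does not involve $\eta$. For the accuracy $(\epsilon,\sqrt\epsilon)$, the bound carries a large power of $\Gamma$.

\subsection{The initial variance and the example}\label{subsec:sharp}

If $\sigma(\theta_0)=0$, then $\hat g(\theta_0)=0$ almost surely and the algorithm never moves. So the hypothesis $\sigma(\theta_0)>0$ is necessary. The logarithmic cost of a small initial variance is necessary as well, on every problem.

\begin{proposition}\label{prop:lower}
In the setting of Theorem \ref{thm:main}, suppose that $\lambda=-\lmin(\theta_0)\ge\lambda_*$. With probability at least $1-\delta$, all iterates $\theta_k$ with
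\[
k\le\frac1{2\alpha\lambda}\Big(\log\frac{\bar\sigma}{\sigma(\theta_0)}-\log\frac{2\rho G}{\lambda^2}\Big),
\]
and all their convex combinations, satisfy $\lmin\le-\lambda/2$.
\end{proposition}

\begin{proof}
Since $\lambda^2\le2\rho G$, these indices are at most $K$. It is thus enough to consider the reduced chain. On the ball of radius $\lambda/(2\rho)$ around $\theta_0$, we have $\lmin\le-\lambda/2$, and the map $\theta\mapsto\theta-\alpha g(\theta)$ is $(1+\frac32\alpha\lambda)$-Lipschitz. Let $d_k=\norm{\theta_k-\theta_0}$ and $\vs_0=\vs(\theta_0)$. While $\theta_k$ is in this ball, $s\le\min\{1,2\alpha\lambda\}$ gives
\[
d_{k+1}\le(1+\tfrac32\alpha\lambda)d_k+\alpha\vs_0+\alpha s(\vs_0+Ld_k)\le(1+2\alpha\lambda)d_k+2\alpha\vs_0 .
\]
By induction, $d_k\le e^{2\alpha\lambda k}\vs_0/\lambda\le\lambda/(2\rho)$ in the stated range.
\end{proof}

When $\lambda$ is a constant multiple of $\lambda_*$ and $\ell_0\ge2\log(2\rho G/\lambda^2)$, this delay has the same order as the waiting time $W$.

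We finally check the assumptions for the example of Section \ref{subsec:example}. The following general criterion is convenient. Suppose that Assumption \ref{asm:reg}(3) holds and that, for some $c\in(0,B]$,
\begin{equation}\label{eq:smallball}
\pi_\theta\big(\norm{Q_\theta\psi_\theta}<c\big)\le(6\kappa)^{-4}\qquad\text{whenever }\lmin(\theta)<0 .
\end{equation}
By the Cauchy--Schwarz inequality, the exceptional set contributes at most $(4\kappa\sigma)^2(6\kappa)^{-2}\le\sigma^2/2$ to $\E\bar f_\theta^{\,2}$. So Assumption \ref{asm:cnc} holds with $\eta=c^2/2$.

In the example, all functions are smooth and periodic, and $\E_{\pi_\theta}[\nabla_\theta f_\theta]=0$ by symmetry. The densities are bounded above and below uniformly in $\theta$, and $\bar f_\theta$ lies in a fixed finite-dimensional space of bounded functions. This gives Assumptions \ref{asm:model} and \ref{asm:reg}. The Metropolis sampler with uniform proposals satisfies $\oP_\theta(x,\cdot)\ge\gamma\pi_\theta$ for a fixed $\gamma>0$. With a uniform initial law, this gives Assumption \ref{asm:gap}. The Hessian of \eqref{eq:example} is diagonal, and
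\[
\psi_\theta=\big(\cos\theta^{(1)}\,(x-\tanh\sin\theta^{(1)}),\ 2\sin(y-\theta^{(2)})\big).
\]
If the second diagonal entry is the smallest, then \eqref{eq:smallball} holds for a small fixed $c$. The first diagonal entry is positive where $\cos\theta^{(1)}=0$. By periodicity, $|\cos\theta^{(1)}|$ is therefore bounded below where that entry is negative, and \eqref{eq:smallball} holds in that case too. Since $\sigma(0,t)>0$ for small $t\ne0$, Theorem \ref{thm:main} applies from these points. For small $\epsilon$, the output of MCMC-SGD is thus bounded away from the excited state with high probability, although exact gradient descent converges to it.

\section{Conclusions}

We have shown that, under the relative CNC condition, zero-variance strict saddles do not obstruct the second order convergence of MCMC-SGD. From any initial point of positive variance, the method finds an $(\epsilon,\sqrt\epsilon)$ approximate second order stationary point with $\tilde O(\epsilon^{-2})$ iterations and $\tilde O(\epsilon^{-7/2})$ transitions. For variational eigenvalue problems, an excited state can therefore be returned, outside an event of probability $\delta$, only if it is approximately second order stationary for the chosen ansatz.

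Several questions remain open. (1) We do not know the best dependence on $\Gamma$ at curvature accuracy $\sqrt\epsilon$. (2) As in \cite{li}, we assume bounded scores and light tails. This excludes wavefunctions with moving nodes, whose estimators are heavy-tailed \cite{grohs}. (3) It would be useful to extend Lemma \ref{lem:escape} to preconditioned methods such as stochastic reconfiguration.

\end{document}
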